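\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{proposition}{\textsc{Proposition}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\qhi}{\overline{q}}
\newcommand{\qlo}{\underline{q}}
\newcommand{\eproof}{\hfill$\blacksquare$}

\begin{document}

\title{Behavioral Atoms and the Blocks of a Random Network:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jackson and Storms define the atoms of a network as the maximal groups of people who act alike in all equilibria of a threshold coordination game. Their main theorem relates the atoms of a large stochastic block network to its blocks, and their proof relies on a theorem about the modularity of random graphs. We give a short, self-contained proof: pair adopters with non-adopters from the same block, and apply a Chernoff bound and a union bound. The proof applies to equilibria that hold over a range of thresholds whose width is bounded away from zero, whenever expected degrees grow faster than both the number of blocks and the logarithm of the population. The original statement needs two corrections, and we show by example that both are necessary.

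\medskip
\noindent\textsc{JEL Classification Codes:} C72, D85

\noindent\textsc{Keywords:} Social Networks, Atoms, Conventions, Coordination, Stochastic Block Models, Community Detection
\end{abstract}

\section{Introduction}

When people want to match the choices of their friends, one part of a society can settle on a technology or a norm that another part rejects. Anyone who hopes to predict or influence such a behavior needs to know where the dividing lines can fall. \citet{js} call the groups that no equilibrium divides the \emph{atoms} of the network.\footnote{All references to their statements and proofs are to the draft of November 2023.}

Their main theorem concerns networks drawn from a stochastic block model, with expected degrees that grow faster than the logarithm of the population, and equilibria that persist over a range of adoption thresholds. It makes three claims, each with a probability tending to one. No such equilibrium splits a block. At extreme thresholds, the whole society is a single atom. And under a weak form of homophily, each block is an atom for suitable thresholds.

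The first claim is the difficult one. For example, suppose that a set of adopters is an equilibrium for all thresholds between thirty and forty percent, and that it contains one member of some block but not another. Then at least forty percent of the first person's friends adopt, and fewer than thirty percent of the second person's friends do. Yet the two draw their friends in the same way. For a set of adopters specified in advance this is an unlikely accident. The obstacle is that there are exponentially many sets for which the accident could occur.

We overcome it by counting how many accidents a set requires. Within each block, pair adopters with non-adopters until one side runs out. If this yields $k$ pairs in total, then the set is an equilibrium with probability at most $e^{-ck\delta}$, where $\delta$ is the smallest expected degree and $c>0$ depends only on the range of thresholds. The same number $k$ is the distance from the set to the nearest union of blocks. So, with $n$ people and $K$ blocks, at most $2^Kn^k$ sets yield $k$ pairs. A geometric series completes the argument once $\delta$ is large compared with $K+\log n$. The other two claims come from the same probability bound, applied to one person at a time.

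The proof uses no outside results, and it allows the number of blocks to grow under the degree condition just given.

Two points in the original wording have to be corrected, because the theorem is false without the changes. The claim about extreme thresholds needs a range of thresholds rather than a single one. And the range that isolates a block has to lie just below the block's share of internal links, rather than be centered at that share. We prove all the rest of the statement, and give a counterexample on each of these points in Section \ref{corrections}.

\paragraph{The Related Literature.}

The description of equilibria in terms of cohesive groups is due to \citet{morris}, and the block model to \citet{hll}. The atoms and the theorem are due to \citet{js}, as is the plan of deducing the second and third claims from the first by concentration at individual nodes. What we contribute is the argument for the first claim, along with the corrections.

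The only earlier proof that we know of is theirs. It builds on the theorem of \citet{ms} that the modularity of an Erd\H{o}s--R\'enyi graph vanishes as its expected degree grows. \citet{rs} have since bounded that modularity with basic probabilistic tools. Substituting their bound would still leave the passage from modularity to exact statements about blocks, which we discuss in Section \ref{comparison}. Our proof needs neither step.

Our tools are standard. Lemma \ref{chernoff} is an instance of the exponential-moment method of \citet{chernoff}. Organizing a union bound by the distance from a planted partition is familiar from work on exact recovery. In particular, \citet{abh} analyze maximum likelihood by summing over the ways of exchanging $k$ nodes between two communities, and theirs is the closest technique to ours that we know of. \citet{peski} rules out equilibria of coordination games through a union bound over groups of action profiles. There the payoffs are random rather than the links, and the conclusions concern average behavior.

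Equilibria for a single threshold are studied in graph theory as partitions under degree constraints. We use a theorem of \citet{zz} from that literature for one of the counterexamples, and nowhere else.

\section{A Model}

\subsection{Networks}

The set of nodes is $N=\{1,\ldots,n\}$. In an undirected network $g$, we set $g_{ij}=g_{ji}=1$ if $i$ and $j$ are linked and $g_{ij}=0$ otherwise, with $g_{ii}=0$. Node $i$ has $\deg_i(S)=\sum_{j\in S}g_{ij}$ friends in a set $S\subset N$, and $\deg_i=\deg_i(N)$ friends in all.

\subsection{Conventions and Atoms}

Given a set of adopters $S$ and a threshold $q\in[0,1]$, define the \emph{margin} of node $i$ by
\[
M_i(S,q)=\deg_i(S)-q\deg_i=\sum_{j}\left(\mathbf{1}_{j\in S}-q\right)g_{ij}.
\]
The set $S$ is a \emph{$q$-convention} if its members have nonnegative margins and all other nodes have negative margins. That is, people adopt exactly when a share of at least $q$ of their friends do.\footnote{\citet{js} work with shares and exclude isolated nodes. The two definitions agree when no node is isolated. In the models below, an isolated node appears with probability at most $ne^{-\delta}\to0$.}

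Let $Q\subset[0,1]$ be nonempty and compact, with $\qlo=\min Q$, $\qhi=\max Q$, and \emph{width} $\qhi-\qlo$. A \emph{$Q$-convention} is a set that is a $q$-convention for every $q\in Q$. Since margins are nonincreasing in $q$, the set $S$ is a $Q$-convention if and only if
\begin{equation}\label{conv}
M_i(S,\qhi)\geq 0\ \text{ for all } i\in S
\qquad\text{and}\qquad
M_j(S,\qlo)<0\ \text{ for all } j\notin S.
\end{equation}
Two nodes are in the same \emph{atom} if each $Q$-convention contains both or neither. The partition into atoms is denoted $A(Q,g)$.

\section{Using Pairs of Nodes to Find the Atoms of a Stochastic Block Network}

\subsection{Stochastic Block Models}

The nodes are partitioned into $K$ nonempty blocks. Links form independently, with probability $p_{bb'}=p_{b'b}$ between a node of block $b$ and a different node of block $b'$. Let $d_{bb'}$ be the expected number of friends that a node of $b$ has in $b'$, and write
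\[
d_b=\sum_{b'}d_{bb'},\qquad \delta=\min_b d_b,\qquad r_{bb'}=\frac{d_{bb'}}{d_b},\qquad m=\min_{b,b'}r_{bb'}.
\]
We consider a sequence of such models, with realized networks $g^n$. All of these quantities may depend on $n$. We assume that
\begin{equation}\label{growth}
\frac{\delta}{K+\log n}\to\infty .
\end{equation}
\citet{js} assume that $d_{bb'}>f(n)\log n$ for all $b,b'$, where $f(n)\to\infty$. That gives $\delta>Kf(n)\log n$, and so it implies \eqref{growth} regardless of how $K$ behaves.

As in their paper, the sequence is \emph{weakly homophilous} if there is a constant $h>0$ such that $r_{bb}>r_{b'b}+h$ for all $b\neq b'$ and all large $n$.

\subsection{The Atoms of a Stochastic Block Model}

The following is Theorem 1 of \citet{js}, with the two corrections.

\begin{theorem}\label{main}
Consider a sequence of stochastic block models satisfying \eqref{growth}. Let $Q\subset[0,1]$ be a compact set, possibly depending on $n$, whose width is bounded away from zero (for instance, any fixed compact set with a nonempty interior).
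\begin{enumerate}
\item With a probability tending to one, each atom in $A(Q,g^n)$ is a union of blocks.
\item Suppose that there is $\varepsilon>0$ such that, for each large $n$, either $\max Q>1-m+\varepsilon$ or $\min Q<m-\varepsilon$. Then $A(Q,g^n)=\{N\}$ with a probability tending to one.
\item If the sequence is weakly homophilous, then there is $\varepsilon>0$ such that, with a probability tending to one, every block $b$ is both an atom and a convention for $Q_b=[r_{bb}-2\varepsilon,\ r_{bb}-\varepsilon]$.
\end{enumerate}
\end{theorem}

The original condition in the second part has $\max[\max_b r_{bb},\,1-m]$ in place of $1-m$, and $\min[1-\max_b r_{bb},\,m]$ in place of $m$. It therefore implies the condition above. The original third part also assumes that $K$ is eventually constant and that the shares $r_{bb'}$ converge, and we need neither assumption.

The proof appears in the Appendix. It also gives a bound for finite $n$. If $\varepsilon$ is taken to be no larger than the width of the set of thresholds, then each conclusion (for a given block, in the third part) fails with probability at most $3\cdot2^Kn\,e^{-\varepsilon^2\delta/16}$.

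\subsection{A Comparison with the Modularity-Based Proof}\label{comparison}

\citet{js} use three lemmas. The first shows that each node's degree into each block is near its expectation. The second applies the modularity theorem to blocks and to pairs of blocks, in order to control the average shares of links on the two sides of every cut. The third deduces that, with finitely many blocks, no robust convention splits one.

We can do without these steps for two reasons. Margins, unlike shares, are linear in the links, and so there are no random denominators to control in advance. And subtracting the margins of two nodes in the same block cancels their expected exposure to adopters, apart from one term of favorable sign. Thus we never need to know how the adopters are spread over the blocks, or how the blocks compare in size or density.

The pairing also treats small and large splits in the same way. This matters because the theorem excludes even one dissenting node in a block, while modularity gives little weight to small sets.\footnote{Their Lemma 2, as worded, does not hold for small sets. In the example of Section \ref{corrections}, let $S$ consist of one node $i\in b$ and its friends in the other block $b'$. With a probability tending to one, about a quarter of $i$'s friends lie in $S\cap b'$, and all degrees are $O(\log^2n)$. The average share of friends in $S\cap b'$ among the other nodes of $b$ is then $O(\log^4n/n)$, whereas the lemma asserts that the two shares are close.} A small split yields few pairs and hence a weaker probability bound, but there are correspondingly few such splits.

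\subsection{Why the Two Corrections Are Needed}\label{corrections}

The original second part allows $Q$ to be a single point, although its proof invokes a lemma that requires an interval of thresholds. The original third part uses the interval $[r_{bb}-\varepsilon,r_{bb}+\varepsilon]$. At the top of that interval, the members of $b$ would need a larger share of friends in $b$ than they typically have. The interval in Theorem \ref{main} appears to be what was intended, since the authors' own two-block illustration places the threshold between $r_{b'b}$ and $r_{bb}$.

One example settles both points. Take two blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with link probability $3\log^2n/n$ within blocks and $\log^2n/n$ across them. Then $r_{bb}\to3/4$ and $m\to1/4$. This sequence satisfies the original assumptions on degrees, convergence, and weak homophily.

\begin{proposition}\label{counter}
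In this example, for each fixed $\varepsilon>0$ and $q\in(0,1)$, the following hold with a probability tending to one.
\begin{enumerate}
\item[(a)] Neither block $b$ is an atom or a convention for $Q=[r_{bb}-\varepsilon,r_{bb}+\varepsilon]\cap[0,1]$.
\item[(b)] There is a $q$-convention other than $\emptyset$ and $N$, and so $A(\{q\},g^n)\neq\{N\}$.
\end{enumerate}
\end{proposition}

Part (a) contradicts the original third part. Part (b) contradicts the original second part, since $Q=\{1/8\}$ meets its condition for being extreme.\footnote{The second part does hold for the singletons $\{0\}$ and $\{1\}$. The only $0$-convention is $N$. A $1$-convention has no links to its complement, so it is also a $[1/2,1]$-convention, and Theorem \ref{main} applies.}

\section{Concluding Remarks}

The proof that blocks are not split uses two features of the model besides the growth of degrees: links are independent, and nodes in the same block have the same linking probabilities. The width of $Q$ supplies the gap that two such nodes are unlikely to exhibit. Proposition \ref{counter} shows that new conventions can appear when the width is zero. Our bound rules out splits once the width exceeds a large constant times $\sqrt{(K+\log n)/\delta}$. We have not determined the smallest width that suffices.

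\begin{thebibliography}{9}

\bibitem[Abbe, Bandeira, and Hall(2016)]{abh}
\textsc{Abbe, E., A.~S. Bandeira, and G.~Hall} (2016): ``Exact Recovery in the Stochastic Block Model,'' \emph{IEEE Transactions on Information Theory}, 62, 471--487.

\bibitem[Chernoff(1952)]{chernoff}
\textsc{Chernoff, H.} (1952): ``A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations,'' \emph{Annals of Mathematical Statistics}, 23, 493--507.

\bibitem[Holland, Laskey, and Leinhardt(1983)]{hll}
\textsc{Holland, P.~W., K.~B. Laskey, and S.~Leinhardt} (1983): ``Stochastic Blockmodels: First Steps,'' \emph{Social Networks}, 5, 109--137.

\bibitem[Jackson and Storms(2023)]{js}
\textsc{Jackson, M.~O. and E.~C. Storms} (2023): ``Behavioral Communities and the Atomic Structure of Networks,'' arXiv:1710.04656, draft of November 2023 (first version October 2017).

\bibitem[McDiarmid and Skerman(2020)]{ms}
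\textsc{McDiarmid, C. and F.~Skerman} (2020): ``Modularity of Erd\H{o}s--R\'enyi Random Graphs,'' \emph{Random Structures \& Algorithms}, 57, 211--243.

\bibitem[Morris(2000)]{morris}
\textsc{Morris, S.} (2000): ``Contagion,'' \emph{Review of Economic Studies}, 67, 57--78.

\bibitem[P\k{e}ski(2021)]{peski}
\textsc{P\k{e}ski, M.} (2021): ``Fuzzy Conventions,'' arXiv:2108.13474.

\bibitem[Rybarczyk and Sulkowska(2025)]{rs}
\textsc{Rybarczyk, K. and M.~Sulkowska} (2025): ``New Bounds on the Modularity of $G(n,p)$,'' arXiv:2504.16254.

\bibitem[Zeng and Zu(2021)]{zz}
\textsc{Zeng, Q. and C.~Zu} (2021): ``A Generalization of Stiebitz-Type Results on Graph Decomposition,'' \emph{Electronic Journal of Combinatorics}, 28(2), P2.43.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proofs}

We prove Theorem \ref{main} from one lemma.

\begin{lemma}\label{chernoff}
Fix sets $S,W\subset N$ and, for each $i\in W$, a sign $\sigma_i\in\{-1,1\}$ and a threshold $q_i\in[0,1]$. Let
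\[
Y=\sum_{i\in W}\sigma_iM_i(S,q_i)\qquad\text{and}\qquad D=\sum_{i\in W}\E[\deg_i].
\]
If $\E[Y]\leq-\eta D$ for some $\eta\in(0,1]$, then $\Pr(Y\geq0)\leq e^{-\eta^2D/8}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{chernoff}:}
Write $Y=\sum_\ell a_\ell g_\ell$, where $\ell$ ranges over the possible links and the $g_\ell$ are independent indicators with means $p_\ell$. If $\ell$ has $w_\ell\leq2$ endpoints in $W$, then $|a_\ell|\leq w_\ell$. Hence $\sum_\ell p_\ell a_\ell^2\leq2\sum_\ell p_\ell w_\ell=2D$. Take $\lambda=\eta/4$. Using $1+x\leq e^x$, and $e^x-1\leq x+x^2$ for $|x|\leq1$, we obtain
\[
\Pr(Y\geq0)\leq\E[e^{\lambda Y}]=\prod_\ell\left(1+p_\ell(e^{\lambda a_\ell}-1)\right)
\leq e^{\lambda\E[Y]+2\lambda^2D}\leq e^{-\eta^2D/8}.
\]
\eproof

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}:}
In the first two parts, take a constant $\varepsilon>0$ that is no larger than the width of $Q$, reducing the given $\varepsilon$ in the second part if necessary. Let $\rho=2^Kn\,e^{-\varepsilon^2\delta/16}$. By \eqref{growth}, $K\rho\to0$ for any constant $\varepsilon>0$, and so we may assume that $\rho\leq1/2$.

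\medskip
\noindent\emph{Part 1.}
Fix a set $S$ that is not a union of blocks, and let
\[
k=\sum_b\min\left(|b\cap S|,\ |b\setminus S|\right)\geq1 .
\]
Before drawing the network, choose $k$ disjoint pairs $(i,j)$, each consisting of a node $i\in S$ and a node $j\notin S$ from the same block. Let $W$ be the set of these $2k$ nodes, and let
\[
Y=\sum_{\text{pairs }(i,j)}\left(M_i(S,\qhi)-M_j(S,\qlo)\right).
\]
By \eqref{conv}, if $S$ is a $Q$-convention then $Y\geq0$.

The two nodes of a pair in block $b$ have the same probability of linking to any third node. A link between them counts toward $\deg_j(S)$ but not toward $\deg_i(S)$. Therefore
\[
\E\left[M_i(S,\qhi)-M_j(S,\qlo)\right]=-p_{bb}-(\qhi-\qlo)\,d_b\leq-\varepsilon d_b .
\]
This pair contributes $2d_b$ to $D$, so $\E[Y]\leq-\varepsilon D/2$ and $D\geq2k\delta$. By Lemma \ref{chernoff}, $S$ is a $Q$-convention with probability at most $e^{-k\varepsilon^2\delta/16}$.

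Switching the behavior of the smaller side of each block, $k$ nodes in all, turns $S$ into a union of blocks. So at most $2^Kn^k$ sets $S$ have a given value of $k$. The probability that some $Q$-convention splits a block is thus at most
\[
\sum_{k\geq1}2^Kn^ke^{-k\varepsilon^2\delta/16}\leq\sum_{k\geq1}\rho^k\leq2\rho .
\]
Outside of this event, each atom is a union of blocks.

\medskip
\noindent\emph{Part 2.}
Fix a union of blocks $S$ other than $\emptyset$ and $N$. It includes a block and omits a block, so $m\,d_b\leq\E[\deg_i(S)]\leq(1-m)\,d_b$ for every block $b$ and $i\in b$. If $\qhi>1-m+\varepsilon$, pick one $i\in S$ and let $Y=M_i(S,\qhi)$. Otherwise $\qlo<m-\varepsilon$, and we pick one $i\notin S$ and let $Y=-M_i(S,\qlo)$. In both cases $\E[Y]\leq-\varepsilon\E[\deg_i]$, while $Y\geq0$ if $S$ is a $Q$-convention. By Lemma \ref{chernoff} with $W=\{i\}$, this has probability at most $e^{-\varepsilon^2\delta/8}$.

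There are fewer than $2^K$ such sets $S$. Together with Part 1, this shows that a $Q$-convention other than $\emptyset$ and $N$ exists with probability at most $3\rho$.

\medskip
\noindent\emph{Part 3.}
We may take $h\leq1$ in the definition of weak homophily. Let $\varepsilon=h/3$, and fix a block $b$. Then $Q_b=[\qlo,\qhi]$ lies in $[0,1]$, has width $\varepsilon$, and satisfies
\[
r_{bb}=\qhi+\varepsilon\qquad\text{and}\qquad r_{b'b}<\qlo-\varepsilon\ \text{ for all } b'\neq b.
\]
Let $Y_i=-M_i(b,\qhi)$ for $i\in b$, and $Y_i=M_i(b,\qlo)$ for $i\notin b$. Then $\E[Y_i]\leq-\varepsilon\E[\deg_i]$ for every $i$. By Lemma \ref{chernoff}, all of the $Y_i$ are negative except with probability at most $ne^{-\varepsilon^2\delta/8}\leq\rho$, and in that case $b$ is a $Q_b$-convention by \eqref{conv}. By Part 1, no $Q_b$-convention splits $b$, except with probability at most $2\rho$. A nonempty convention that no convention splits is an atom. Summing over the blocks, the conclusion fails with probability at most $3K\rho\to0$.\eproof

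\bigskip
\noindent\textbf{Proof of Proposition \ref{counter}:}
For (a), the width of $Q$ is bounded away from zero, and $\max Q-(1-m)\to\min(\varepsilon,1/4)>0$. The second part of Theorem \ref{main} gives $A(Q,g^n)=\{N\}$ with a probability tending to one, and then $b$ is neither an atom nor a convention.

For (b), we use the main theorem of \citet{zz}, which reads as follows for simple graphs.

\begin{quote}
Suppose that no 4-cycle shares a link with a triangle or with another 4-cycle. Let $\alpha_i,\beta_i\geq2$ be integers with $\deg_i\geq\alpha_i+\beta_i-1$ for every node $i$. Then there is a set $S$, other than $\emptyset$ and $N$, such that $\deg_i(S)\geq\alpha_i$ for all $i\in S$ and $\deg_j(N\setminus S)\geq\beta_j$ for all $j\notin S$.
\end{quote}

Two cycles that violate the hypothesis form a subgraph with $v\leq6$ nodes and at least $v+1$ links. In the example, the expected number of these is
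\[
O\Bigl(\sum_{v\leq6}n^v\left(3\log^2n/n\right)^{v+1}\Bigr)=O\left(\log^{14}n/n\right)\to0 .
\]
Next, let $C=2/\min(q,1-q)$. We have $\Pr(\deg_i\leq C)\leq e^C\,\E[e^{-\deg_i}]\leq e^{C-\delta/2}$, which is $o(1/n)$ since $\delta\sim2\log^2n$. So, with a probability tending to one, the hypothesis on cycles holds and all degrees exceed $C$.

In that event, $\alpha_i=\lceil q\deg_i\rceil$ and $\beta_i=\deg_i-\alpha_i+1$ are both at least 2, and the quoted theorem provides a set $S$. Each $i\in S$ has $\deg_i(S)\geq q\deg_i$, and each $j\notin S$ has $\deg_j(S)\leq\alpha_j-1<q\deg_j$. Thus $S$ is a $q$-convention other than $\emptyset$ and $N$.\eproof

\end{document}
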